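\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{One-Sided Perturbation of the Fisher Information Matrix\\
under Weight Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
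We ask for which models uniform quantization noise moves the Fisher
Information Matrix (FIM) in the same direction at \emph{every} value of the
weights. We consider nonconstant models with $d$ parameters and $V$ tokens
whose coordinate lines have bounded Fisher--Rao length, a class containing
multilayer perceptrons and transformers. In no such model does the noise
always inflate the dominant eigenvalue $\lmax$. A recently proposed inflation
inequality therefore fails somewhere in each of these architectures. The
opposite behaviour does occur, and we determine exactly the sizes at which it
is possible. There is a model whose mean dominant eigenvalue is lowered at
every weight if and only if $d\ge4$ and $V\ge3$. There is a model whose mean
FIM is strictly lowered in the Loewner order at every weight if and only if
$5\le d\le V-1$ and $(d,V)\ne(5,6)$. Two tokens are excluded by a Liouville
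theorem: a bounded function on $\R^d$ whose squared gradient norm is
superharmonic is constant. The pair $(5,6)$ is excluded by an area estimate
at infinity. We also exhibit a network, consisting of a normalization, a gate
and a softmax, for which the noise lowers every eigenvalue of the mean FIM at
every weight.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The FIM measures how quickly the predictions of a model change with its
weights, and $\lmax$ gives the largest rate of change. Its spectrum has been
computed for random networks \cite{pw}, where suitable normalization is known
to reduce $\lmax$ \cite{kaa}. For classifiers with given weights there are
deterministic spectral bounds, both in parameter space \cite{sun} and in
input space \cite{zhang}. In work on quantization, the FIM usually serves as
a fixed metric in which the rounding error is measured \cite{luni}.

Alekberli and Karimov \cite{ak} consider instead how quantization changes the
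FIM itself. They model the error as independent uniform noise of step
$\Delta$. Their Theorem~4.3 asserts that, up to $O(\Delta^3)$, the noise adds
a positive semidefinite matrix to the FIM and so cannot lower $\lmax$. No
condition is placed on the weights. A one-parameter example shows that this
assertion is too general (Remark~\ref{rem:source}), but it suggests a
question: \emph{for which models is the direction of the effect independent
of the weights?}

At leading order, the question is when the Fisher metric of a finite
vocabulary, or its norm, can be subharmonic or superharmonic on all of
$\R^d$. There is considerable freedom in choosing such metrics: on a compact
manifold, every metric is a Fisher metric for a large enough vocabulary
\cite{le}. The obstructions we find come from the behaviour at infinity and
from the size of the vocabulary. The closest precedent for our thresholds is
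Stein's use of superharmonic functions in shrinkage estimation \cite{stein}.
The matrix superharmonicity of Matsuda and Strawderman \cite{ms} concerns
scalar functions of a matrix argument, whereas our functions are
matrix-valued and must be induced by a map into the simplex. We know of no
earlier treatment of the question above.

\paragraph{Contributions.} For nonconstant models of finite length
(Assumption~\ref{ass:length}) we prove three results.
\begin{enumerate}[label=(\roman*)]
\item Inflation at every weight is impossible. Within an explicit distance of
any weight with nonzero FIM, there is a weight at which $\lmax$ decreases at
order $\Delta^2$. For networks, including ReLU networks, a decrease also
occurs at each fixed step size (Theorem~\ref{thm:inflation}).
\item Deflation of $\lmax$ at every weight is possible exactly when $d\ge4$
and $V\ge3$ (Theorem~\ref{thm:eigen}). The exclusion of $V=2$ does not need
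finite length (Proposition~\ref{prop:liouville}).
\item Deflation of the whole matrix at every weight forces the FIM to have
constant rank $r$. The possible ranks are exactly those with $5\le r\le V-1$
and $(r,V)\ne(5,6)$ (Theorem~\ref{thm:matrix}). Thus five parameters and
seven tokens are necessary and sufficient.
\end{enumerate}

\subsection{Motivation and Application: Transferring Spectral Bounds Across Precisions}

The monitoring statistic of \cite{ak} divides the per-token eigenvalue by its
mean over a calibration set. If the sign of the quantization effect were
fixed by the architecture, a full-precision measurement of either quantity
would bound its expected quantized value, however the model had been trained.
Our results show that no standard architecture guarantees a lower bound of
this kind. An upper bound can be guaranteed, and
Proposition~\ref{prop:network} obtains one from ordinary network components.

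\section{Preliminaries}
\label{sec:prelim}

The input is fixed throughout. A \emph{model} is a map $\theta\mapsto
p_\theta$ from $\R^d$ to the strictly positive probability vectors on $V$
tokens. It is $C^1$ unless stated otherwise. The vector $\theta$ lists the
weights being quantized, and any other weights are frozen.

\begin{definition}[Per-token FIM]
Let $\Psi(\theta)=(\sqrt{p_\theta(v)})_{v\le V}$, a point of the unit sphere
$S^{V-1}$. Set
\[
F(\theta)=\mathbb E_{v\sim p_\theta}\bigl[\nabla\log p_\theta(v)\,
\nabla\log p_\theta(v)^{\top}\bigr]=4\,D\Psi^{\top}D\Psi,
\qquad \lambda(\theta)=\lmax(F(\theta)).
\]
\end{definition}

Conversely, a map into a sufficiently small cap of $S^{m-1}$, with $m\le V$,
defines a model: pad it with zeros and rotate the centre of the cap to
$V^{-1/2}(1,\dots,1)$. This does not change $D\Psi^\top D\Psi$.

\begin{definition}[One-sided models]
\label{def:onesided}
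Let $\epsilon$ be uniform on $[-\Delta/2,\Delta/2]^d$, and write
$P_\Delta u(\theta)=\mathbb E\,u(\theta+\epsilon)$. A model is
\begin{align*}
&\text{\emph{inflating}} &&\text{if } P_\Delta\lambda(\theta)\ge\lambda(\theta)-o(\Delta^2),\\
&\text{\emph{deflating}} &&\text{if } P_\Delta\lambda(\theta)\le\lambda(\theta)+o(\Delta^2),\\
&\text{\emph{matrix-deflating}} &&\text{if } P_\Delta F(\theta)\preceq F(\theta)+o(\Delta^2)I,
\end{align*}
at each $\theta$ as $\Delta\to0$. No uniformity in $\theta$ is required. It
is \emph{strictly deflating} if $P_\Delta\lambda(\theta)<\lambda(\theta)$ for
all $\theta$ and all $0<\Delta\le1$. It is \emph{strictly matrix-deflating}
if $P_\Delta F(\theta)\prec F(\theta)$ for all such $\theta$ and $\Delta$.
\end{definition}

We prove impossibility under the weak conditions and existence under the
strict ones. For existence, it suffices to treat $\Delta\le\Delta_0$ with
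$\Delta_0$ independent of $\theta$, and then replace $p_\theta$ by
$p_{\Delta_0\theta}$.

\begin{assumption}[Finite length]
\label{ass:length}
There is $K<\infty$ such that, for all $\theta$ and $i$,
\[
\int_{\R}\sqrt{F_{ii}(\theta+te_i)}\,dt
=2\int_{\R}|\partial_i\Psi(\theta+te_i)|\,dt\le K .
\]
\end{assumption}

A \emph{network} is a softmax of logits that are computed from $\theta$ by
finitely many affine maps, products, activations (ReLU, GELU, SiLU, sigmoid,
$\tanh$), softmaxes, and normalizations $x\mapsto x/\sqrt{c+|x|^2}$ with
$c>0$.

\begin{proposition}[Networks have finite length]
\label{prop:tame}
Every network is locally Lipschitz and satisfies Assumption~\ref{ass:length}.
Its eigenvalue $\lambda$, defined almost everywhere, has at most polynomial
growth.
\end{proposition}

\begin{proof}
The map $\Psi$ is definable in the Pfaffian closure of the real field, which
is o-minimal \cite{speissegger}. In an o-minimal structure, every definable
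family of functions on $\R$ admits an $N$ such that each member is monotone
on each of at most $N$ intervals covering $\R$ \cite[Ch.~3]{vdd}. Apply this
to the continuous functions $t\mapsto\Psi_v(\theta+te_i)\in(0,1)$ to get
$K=2NV$.

Each listed operation is locally Lipschitz, with values and derivatives of
polynomial growth. The logit map $z$ inherits these properties, and
$F=Dz^\top(\diag p-pp^\top)Dz\preceq Dz^\top Dz$.
\end{proof}

Write $A_u(x,R)$ for the mean of $u$ over the ball $B(x,R)$, and
$B_R=B(0,R)$. The volumes $\kappa_d$ of the unit balls satisfy
$\kappa_{d-1}/\kappa_d\le\sqrt d/2$. Since
$\sqrt\lambda\le\sum_i\sqrt{F_{ii}}$, finite length and Fubini's theorem give
\begin{equation}
\label{eq:mean}
A_{\sqrt\lambda}(x,R)\le\frac{d^{3/2}K}{2R}.
\end{equation}
Let $\Lap=\sum_i\partial_i^2$. For smooth $u$, Taylor's theorem gives
\begin{equation}
\label{eq:taylor}
P_\Delta u(x)-u(x)=\frac{\Delta^2}{24}\Lap u(x)
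+O\Bigl(\Delta^4\sup_{\|x'-x\|_\infty\le\Delta/2}|\nabla^4u(x')|\Bigr).
\end{equation}

\begin{proposition}[Blaschke--Privalov criterion for cubes]
\label{prop:bp}
If $u$ is continuous and $P_\Delta u(x)\le u(x)+o(\Delta^2)$ at each $x$,
then $u$ is superharmonic.
\end{proposition}

\begin{proof}
The classical argument applies. If $u$ is not superharmonic, then on some
ball $B(c,\rho)$ the harmonic extension $h$ of its boundary values exceeds
$u$ somewhere. For small $\eta>0$, the function
$u-h+\eta(\rho^2-|x-c|^2)$ has a negative interior minimum. At that point
$P_\Delta u-u\ge\eta d\Delta^2/12-O(\Delta^4)$, a contradiction.
\end{proof}

We use three standard facts \cite{ag} about a continuous superharmonic
function $u\ge0$ on $\R^n$ that is not identically zero.
\begin{enumerate}[label=(P\arabic*)]
\item The mean $A_u(x,R)$ is nonincreasing in $R$ and at most $u(x)$. Hence
$A_u(x,R)\le2^nA_u(y,2R)\le2^nu(y)$ whenever $|y-x|\le R$. In particular
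$u>0$.
\item If $n\le2$, then $u$ is constant. If $n\ge3$, then
$u(x)\ge c(1+|x|)^{2-n}$ for some $c>0$.
\item If $n\ge3$, then $u(x)=c_0+\int|x-y|^{2-n}\,d\mu(y)$ for some $c_0\ge0$
and some positive measure $\mu$.
\end{enumerate}
Finally, for $s=\sqrt{1+|x|^2}$ on $\R^n$,
\begin{equation}
\label{eq:power}
\Lap s^{-\gamma}=-\gamma(n-2-\gamma)\,s^{-\gamma-2}-\gamma(\gamma+2)\,s^{-\gamma-4}.
\end{equation}
The fourth derivatives of $s^{-\gamma}$ are $O(s^{-\gamma-4})$. So
\eqref{eq:taylor} gives $\Delta_0=\Delta_0(n,\gamma)>0$ such that
\begin{equation}
\label{eq:powerstrict}
P_\Delta s^{-\gamma}<s^{-\gamma}\ \text{ on }\R^n
\qquad(0<\gamma\le n-2,\quad 0<\Delta\le\Delta_0).
\end{equation}

\section{Impossibility of Inflation at Every Weight}
\label{sec:inflation}

By \eqref{eq:mean}, $\lambda$ is small on most of any large ball. To exclude
large values on thin sets, we use a doubling argument of the kind introduced
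by Domar \cite{domar}.

\begin{theorem}[Every model deflates somewhere]
\label{thm:inflation}
Consider a nonconstant model of finite length $K$.
\begin{enumerate}[label=(\roman*)]
\item If the model is $C^1$ and $\lambda(\theta_0)>0$, there is $\theta_*$
with
\[
|\theta_*-\theta_0|\le\frac{8d^{3/2}K}{\sqrt{\lambda(\theta_0)}},\qquad
\limsup_{\Delta\to0}\frac{P_\Delta\lambda(\theta_*)-\lambda(\theta_*)}{\Delta^2}
\le-\frac{\lambda(\theta_0)^2}{768\,d^2K^2}.
\]
In particular, the model is not inflating.
\item Suppose the model is locally Lipschitz, and that
$M(R)=\operatorname{ess\,sup}_{[-R,R]^d}\lambda$ satisfies
$\log\log(3+M(R))=o(R)$. Then for every $\Delta>0$ the set
$\{P_\Delta\lambda<\lambda\}$ has positive measure. This applies to every
nonconstant network.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $R(\theta)=4d^{3/2}K/\sqrt{\lambda(\theta)}$ and start at $\theta_0$.
If the closed ball of radius $R(\theta)$ around the current point $\theta$
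contains a point where $\lambda>4\lambda(\theta)$, move to that point. Each
move reduces the radius by a factor of at least two, so all these balls lie
within distance $2R(\theta_0)$ of $\theta_0$. As $\lambda$ is bounded there,
the process stops at some $\theta_1$.

Write $\lambda_1=\lambda(\theta_1)\ge\lambda(\theta_0)$ and $R=R(\theta_1)$.
Then $\lambda\le4\lambda_1$ on $B(\theta_1,R)$, and \eqref{eq:mean} gives
\[
A_\lambda(\theta_1,R)\le2\sqrt{\lambda_1}\,A_{\sqrt\lambda}(\theta_1,R)\le\lambda_1/4 .
\]
Choose $0<\rho\le R$ such that the mean of $\lambda$ on
$\partial B(\theta_1,\rho)$ is at most $\lambda_1/4$. Let $h$ be the harmonic
extension of these boundary values. The function
\[
w=\lambda-h-\frac{\lambda_1}{4R^2}\bigl(\rho^2-|\theta-\theta_1|^2\bigr)
\]
vanishes on that sphere, and $w(\theta_1)\ge\lambda_1/2$. It therefore has an
interior maximum $\theta_*$. For small $\Delta$ we have
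$P_\Delta w(\theta_*)\le w(\theta_*)$, that is,
\[
P_\Delta\lambda(\theta_*)-\lambda(\theta_*)
\le-\frac{\lambda_1}{4R^2}\cdot\frac{d\Delta^2}{12}+O(\Delta^4)
=-\frac{\lambda_1^2\Delta^2}{768\,d^2K^2}+O(\Delta^4).
\]

(ii) Suppose $\lambda\le P_\Delta\lambda$ almost everywhere. Then
$\lambda\le P_\Delta^n\lambda$ almost everywhere for each $n$. The operator
$P_\Delta^n$ is convolution with a product density, whose one-dimensional
factors have supremum $m_n\to0$. Finite length gives
$P_\Delta^n\sqrt\lambda\le dKm_n$, so
\[
M(R)\le dKm_n\sqrt{M(R+n\Delta/2)} .
\]
Fix $R_0$ with $M(R_0)>0$, and then $n$ with $M(R_0)\ge2(dKm_n)^2$. The
numbers $b_j=M(R_0+jn\Delta/2)/(dKm_n)^2$ satisfy $b_0\ge2$ and
$b_{j+1}\ge b_j^2$. Thus $b_j\ge2^{2^j}$, contrary to the growth hypothesis.
The last assertion follows from Proposition~\ref{prop:tame}.
\end{proof}

\begin{remark}[Relation to the proposed inflation inequality]
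\label{rem:source}
Convexity gives $\lmax(P_\Delta F)\le P_\Delta\lambda$. So the inequality of
\cite[Theorem~4.3]{ak} fails at $\theta_*$ whether the noise is averaged
before or after taking the eigenvalue. The expansion in \cite{ak} keeps the
square of the first-order change of the score. It omits the second-order
change of the score and the change of the probabilities $p_\theta(v)$, which
also contribute at order $\Delta^2$. For a Bernoulli variable with logit
$\theta$, for example, $P_\Delta F(0)=\frac14-\frac{\Delta^2}{192}+O(\Delta^4)$.
\end{remark}

\begin{remark}[The calibration baseline]
Finite length was used only to write $\sqrt\lambda\le\sum_if_i$, where $f_i$
has integral at most $K$ on each line parallel to $e_i$. The mean of
$\lambda$ over $m$ inputs, each of length at most $K$, has this property with
$mK$ in place of $K$. Theorem~\ref{thm:inflation} therefore also holds for
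the baseline of a finite calibration set.
\end{remark}

\begin{remark}[Why finite length is needed]
\label{rem:circle}
Take $V=3$, and let $\Psi(\theta)$ be the point at angle $|\theta|^2/2$ on a
circle of small radius $a$ in the positive part of $S^2$. Then
$F=4a^2\theta\theta^\top$ and $P_\Delta F=F+\frac13a^2\Delta^2I$. The formula
proposed in \cite{ak} holds exactly for this model, whose predictions travel
around a loop infinitely often.
\end{remark}

\section{A Sharp Threshold for Deflation of the Dominant Eigenvalue}
\label{sec:eigen}

We begin with the obstruction for two tokens. In the next statement, $\phi$
itself is not assumed to satisfy any equation.

\begin{proposition}[A Liouville theorem for the gradient]
\label{prop:liouville}
Let $\phi\in C^1(\R^d)$ be bounded. If $|\nabla\phi|^2$ is superharmonic,
then $\phi$ is constant.
\end{proposition}

\begin{proof}
Suppose not. By (P1), $\nabla\phi$ never vanishes. Let
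$m(R)=\max_{\overline B_R}\phi$, attained at $x_R$. The function $m$ is
bounded and nondecreasing, so $m'$ exists almost everywhere and is
integrable. Moving from $x_R$ in the direction of the gradient shows that
$|\nabla\phi(x_R)|\le m'(R)$ whenever $m'(R)$ exists. For such $R$, (P1) and
the Cauchy--Schwarz inequality give
\begin{equation}
\label{eq:ballgrad}
\frac1{|B|}\int_B|\nabla\phi|\le2^{d/2}m'(R)
\qquad\text{for every closed ball }B\ni x_R .
\end{equation}
Taking $B=\overline B_R$, we get
$|\frac{d}{dR}A_\phi(0,R)|\le2^{d/2}m'(R)$ almost everywhere. Hence
$A_\phi(0,R)$ tends to a limit $\ell$ as $R\to\infty$.

For $0<t\le1$, the map $y\mapsto x_R+t(y-x_R)$ sends $\overline B_R$ onto a
closed ball containing $x_R$. Average the identity
\[
\phi(y)-\phi(x_R)=\int_0^1\nabla\phi\bigl(x_R+t(y-x_R)\bigr)\cdot(y-x_R)\,dt
\]
over $y\in B_R$, and use \eqref{eq:ballgrad} for each $t$. This gives
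\[
|A_\phi(0,R)-m(R)|\le2^{1+d/2}R\,m'(R).
\]
Since $m'$ is integrable, the right side tends to zero along some sequence
$R\to\infty$. Therefore $\sup\phi=\ell$. The same argument for $-\phi$ gives
$\inf\phi=\ell$, a contradiction.
\end{proof}

\begin{theorem}[Four parameters and three tokens]
\label{thm:eigen}
A nonconstant deflating model of finite length exists if and only if $d\ge4$
and $V\ge3$. In that case it can be chosen real analytic and strictly
deflating.
\end{theorem}

\begin{proof}
In a deflating model, $\lambda$ is superharmonic by
Proposition~\ref{prop:bp}. If $d\le3$, then (P2) gives
$A_{\sqrt\lambda}(0,R)\ge c(1+R)^{-1/2}$, which contradicts \eqref{eq:mean}.
If $V=2$, write $\Psi=(\cos\phi,\sin\phi)$ with $0<\phi<\pi/2$. Then
$\lambda=4|\nabla\phi|^2$, and Proposition~\ref{prop:liouville} makes the
model constant.

For the converse, put $s=\sqrt{1+|\theta|^2}$ and
$\omega=(\theta,1)/s\in S^d$. Split $\omega=(\xi,\zeta)$ with $\xi\in\R^2$.
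For small $a>0$, the map
\[
\Psi=\bigl(a\xi,\sqrt{1-a^2|\xi|^2}\bigr)
\]
takes values in a small cap of $S^2$. Denote by a dot the derivative along a
unit vector. Then
\[
a^{-2}|\dot\Psi|^2
=|\dot\xi|^2+\frac{a^2(\xi\cdot\dot\xi)^2}{1-a^2|\xi|^2}
\le|\dot\xi|^2+\frac{(\zeta\cdot\dot\zeta)^2}{|\zeta|^2}
\le|\dot\omega|^2\le s^{-2}.
\]
Equality holds throughout for a unit vector in the plane of the first two
coordinates that is orthogonal to $\theta$. Thus $\lambda=4a^2s^{-2}$, and
\eqref{eq:powerstrict} applies because $2\le d-2$. Finally, $\omega$ maps
each line bijectively onto half of a great circle, so the model has finite
length $K=2\pi a$.
\end{proof}

\section{A Complete List of Ranks for Deflation of the Whole Matrix}
\label{sec:matrix}

\begin{theorem}[Five parameters and seven tokens]
\label{thm:matrix}
In a nonconstant matrix-deflating model of finite length, the kernel of
$F(\theta)$ does not depend on $\theta$, and the rank $r$ satisfies
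\begin{equation}
\label{eq:ranks}
5\le r\le V-1,\qquad (r,V)\ne(5,6).
\end{equation}
Conversely, for every pair satisfying \eqref{eq:ranks} there is a real
analytic, strictly matrix-deflating model of finite length with $d=r$.
\end{theorem}

Unused parameters give matrix-deflating models of rank $r$ for every $d\ge r$.
A strictly matrix-deflating model has $F\succ P_\Delta F\succeq0$, so it must
have $r=d$.

\begin{proof}
\emph{Step 1: constant rank and the bound $r\ge5$.}
For each vector $e$, the function $e^\top Fe$ is nonnegative and, by
Proposition~\ref{prop:bp}, superharmonic. By (P1) it is positive everywhere
or zero everywhere. So $N=\ker F$ is a fixed subspace, and $\Psi$ and $F$ are
invariant under translation by $N$.

Identify $N^\perp$ isometrically with $\R^r$. The restriction of $\Psi$ to
$\R^r$ is an immersion into $S^{V-1}$, so $r\le V-1$. The restrictions of
$F_{11},\dots,F_{dd}$ and of $T=\tr F$ are superharmonic on $\R^r$. In this
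step and the next, all balls lie in $\R^r$.

Let $\Pi$ be the orthogonal projection onto $N^\perp$. Since $|\Pi e_i|\le1$,
(P1) gives
\[
F_{ii}(x+te_i)=F_{ii}(x+t\Pi e_i)\ge2^{-r}A_{F_{ii}}(x,t)
\qquad(x\in\R^r,\ t>0).
\]
Taking square roots, integrating and summing over $i$, we obtain
\begin{equation}
\label{eq:dini}
\int_0^\infty\sqrt{A_T(x,t)}\,dt\le K_1:=2^{r/2}dK
\qquad\text{for all }x\in\R^r .
\end{equation}
If $r\le4$, then (P2) gives $A_T(0,t)\ge c(1+t)^{-2}$, and the integral
diverges. Hence $r\ge5$.

\medskip
\emph{Step 2: exclusion of $(5,6)$.}
Let $r=5$. We first show that some large spheres have images of arbitrarily
small area. As $A_T(x,\cdot)$ is nonincreasing, \eqref{eq:dini} implies
\[
t\sqrt{A_T(x,t)}\le K_1,\qquad
\eta(R):=R^2A_T(0,R)\to0\quad(R\to\infty).
\]
The first bound, with \eqref{eq:dini} again, gives for every $x$
\begin{equation}
\label{eq:kato}
\int_{\R^5}\frac{T(y)}{|x-y|^3}\,dy
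=3\kappa_5\int_0^\infty t\,A_T(x,t)\,dt\le3\kappa_5K_1^2 .
\end{equation}

Let $\mu$ be the measure representing $T$ in (P3). Write $T=T_1+T_2$, where
$T_1$ is the potential of $\mu|_{B_{2R}}$. On $B_R$ we have
$T\ge T_1\ge(3R)^{-3}\mu(B_{2R})$, so $\mu(B_{2R})\le27R\,\eta(R)$. By
Fubini's theorem and \eqref{eq:kato},
\[
\int_{B_R}T\,T_1\le3\kappa_5K_1^2\,\mu(B_{2R})\le CR\,\eta(R).
\]
The function $T_2$ is harmonic on $B_{2R}$, with $0\le T_2\le T$. Harnack's
inequality gives $\sup_{B_R}T_2\le CT_2(0)\le CA_T(0,R)$, and hence
\[
\int_{B_R}T\,T_2\le CR^5A_T(0,R)^2=CR\,\eta(R)^2 .
\]
Thus $\int_{B_R}T^2=o(R)$. Averaging over radii in $[R/2,R]$, we find
$\rho_j\to\infty$ with
\begin{equation}
\label{eq:spheres}
\int_{\partial B_{\rho_j}}T^2\,d\mathcal H^4\to0 .
\end{equation}

Now suppose $V=6$. The first five coordinates form a chart on the positive
part of $S^5$. So $\Phi=(\Psi_1,\dots,\Psi_5)$ is a bounded local
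diffeomorphism of $\R^5$, and $\|D\Phi\|^2\le T$. By the area formula and
\eqref{eq:spheres}, $\mathcal H^4(\Phi(\partial B_{\rho_j}))\to0$.

On the other hand, $\Phi(B_1)$ contains a ball $B'$. For $\rho_j\ge1$, the
set $\Phi(B_{\rho_j})$ is bounded and open, it contains $B'$, and its
boundary lies in $\Phi(\partial B_{\rho_j})$. Every line through $B'$
therefore meets $\Phi(\partial B_{\rho_j})$. Projecting onto a hyperplane, we
see that $\mathcal H^4(\Phi(\partial B_{\rho_j}))$ is at least the
four-dimensional volume of the projection of $B'$. This contradiction proves
\eqref{eq:ranks}.

\medskip
\emph{Step 3: construction for $V\ge r+2$.}
Let $n\ge5$, $y\in\R^n$, $s=\sqrt{1+|y|^2}$ and $\tau=s^{-1/4}$. For small
$a>0$ define
\[
\varrho=\sqrt{1-a^2(\tau^2-\tau^{10})},\qquad
\beta=a\int_0^\tau\frac{\sqrt{15+25w^8-16a^2w^2}}{1-a^2(w^2-w^{10})}\,dw,
\]
\[
\Psi_0(y)=\bigl(as^{-5/4}y,\ \varrho\cos\beta,\ \varrho\sin\beta\bigr).
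\]
With $f=a|y|s^{-5/4}$ we have $f^2+\varrho^2=1$. So $\Psi_0$ is a real
analytic map into a cap of $S^{n+1}$ of radius $O(a)$ around $e_{n+1}$. We
claim that
\begin{equation}
\label{eq:conformal}
D\Psi_0^\top D\Psi_0=a^2s^{-5/2}I .
\end{equation}
This is clear on directions orthogonal to $y$, and the mixed terms vanish.
For the radial direction, put $\chi=|y|^2/s^2=1-\tau^8$, and let a prime
denote $d/d|y|$. Then
\[
f'=as^{-5/4}\bigl(1-\tfrac54\chi\bigr),\qquad
(\tau')^2=\tfrac1{16}\chi s^{-5/2},\qquad
\varrho^2=1-a^2\tau^2\chi .
\]
Consequently
\[
|\Psi_0'|^2=\frac{(f')^2}{\varrho^2}+\varrho^2(\beta')^2
=\frac{a^2s^{-5/2}}{\varrho^2}
\Bigl[\bigl(1-\tfrac54\chi\bigr)^2+\tfrac{\chi}{16}(40-25\chi)-a^2\tau^2\chi\Bigr]
=a^2s^{-5/2},
\]
which proves \eqref{eq:conformal}.

Take $n=r$. The resulting model has $F=4a^2s^{-5/2}I$. It has finite length
because $5/4>1$, and \eqref{eq:powerstrict} applies because $5/2\le n-2$.

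\medskip
\emph{Step 4: construction for $V=r+1$, $r\ge6$.}
Take $n=r-1\ge5$, fix a small $a$, and write the parameters as
$(y,t)\in\R^n\times\R$. We use $t$ to move the hypersurface $\Psi_0$ a short
distance in its normal direction.

Keep $s=\sqrt{1+|y|^2}$. Let $\Sym^m$ be the class of smooth functions of
$(y,t)$ with $|\partial^\alpha u|\le C_\alpha s^{m-|\alpha|}$ for every
multi-index $\alpha$; for vectors and matrices this is meant entrywise.
Orders add under multiplication, and a derivative lowers the order by one.
Since $\varrho$ and $\beta$ are smooth functions of $\tau\in[0,1]$, we have
$\Psi_0-e_{n+1}\in\Sym^{-1/4}$. By \eqref{eq:conformal}, the vectors $\Psi_0$
and $a^{-1}s^{5/4}\partial_i\Psi_0$, $1\le i\le n$, are orthonormal in
$\R^{n+2}$, and they belong to $\Sym^0$. Their cross product $\nu(y)$ is
therefore a unit normal in $\Sym^0$.

Put $\sigma=\sqrt{s^2+t^2}$ and
\[
H(w)=\int_0^w(1+v^2)^{-9/16}\,dv,\qquad
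h=s^{-1/4}H(t/s),\qquad
g=\partial_th=s^{-1/8}\sigma^{-9/8}.
\]
We have $|H^{(j)}(w)|\le C_j(1+|w|)^{-j}$ for all $j\ge0$, and these bounds
persist when $H$ is replaced by $H'$ or by $wH'$. It follows by induction
that $h\in\Sym^{-1/4}$. Since $\sigma\ge s$, we also have
$|\partial^\alpha g|\le C_\alpha g\,s^{-|\alpha|}$.

Apply \eqref{eq:power} to $s$ in dimension $n$ and to $\sigma$ in dimension
$n+1$. As $g^2=s^{-1/4}\sigma^{-9/4}$ and $n\ge5$, this yields
\begin{equation}
\label{eq:margins}
\frac{\Lap s^{-5/2}}{s^{-5/2}}\le-\frac{5}{4s^2},\qquad
\frac{\Lap(g^2)}{g^2}
\le-\frac{11}{16s^2}-\frac{63}{16\sigma^2}+\frac{9|y|^2}{8s^2\sigma^2}
\le-\frac{11}{16s^2}.
\end{equation}

For small $\delta>0$ define
\[
\Psi(y,t)=\cos(\delta h)\,\Psi_0(y)+\sin(\delta h)\,\nu(y).
\]
This is a real analytic map into a small cap of $S^{n+1}$, so it defines a
model with $V=n+2=r+1$. The derivatives of $\Psi_0$ and $\nu$ are orthogonal
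to both $\Psi_0$ and $\nu$. Hence
\[
|d\Psi|^2=\delta^2(dh)^2+|\cos(\delta h)\,d\Psi_0+\sin(\delta h)\,d\nu|^2 .
\]
Each of $\partial_i\Psi_0$, $h\,\partial_i\nu$ and $\partial_ih$ lies in
$\Sym^{-5/4}$. Therefore
\[
G:=\tfrac14F=
\begin{pmatrix}
a^2s^{-5/2}I+\delta E&\delta^2g\,\nabla_yh\\
\delta^2g\,\nabla_yh^\top&\delta^2g^2
\end{pmatrix},
\]
with $E\in\Sym^{-5/2}$ uniformly in $0<\delta\le1$.

Let $J=\diag(as^{-5/4}I,\ \delta g)$. In $J^{-1}(\Lap G)J^{-1}$, the term
containing $E$ and the off-diagonal blocks are $O(\delta s^{-2})$. By
\eqref{eq:margins}, we can fix $\delta$ so small that
\[
J^{-1}(\Lap G)J^{-1}\preceq-\tfrac12s^{-2}I\qquad\text{everywhere}.
\]
The same derivative bounds give
$\|J^{-1}(\partial^\alpha G)J^{-1}\|\le Cs^{-4}$ for $|\alpha|=4$. The
functions $s$ and $g$ vary by a bounded factor on any unit cube. So we may
freeze $J$ at the centre of the cube and apply \eqref{eq:taylor}, obtaining
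\[
J^{-1}(P_\Delta G-G)J^{-1}\preceq
\Bigl(-\frac{\Delta^2}{48}+C\Delta^4\Bigr)s^{-2}I\prec0
\]
at every point, for all $\Delta$ below a fixed threshold.

Finally, $G_{ii}\le Cs^{-5/2}$ for $i\le n$, and
$\int_\R g\,dt\le2\sup H$. The model therefore has finite length.
\end{proof}

In slightly larger dimensions, the construction can be replaced by a
normalization, a multiplicative gate and a frozen softmax head.

\begin{proposition}[A matrix-deflating network]
\label{prop:network}
Let $d\ge7$ and $V\ge d+2$. Let $W\in\R^{V\times(d+1)}$ have orthonormal
columns, each orthogonal to $(1,\dots,1)$. Put
\[
\omega=\frac{(\theta,1)}{\sqrt{1+|\theta|^2}},\qquad
p_\theta=\operatorname{softmax}\bigl(a\,\omega_{d+1}W\omega\bigr).
\]
For all sufficiently small $a>0$ there is $\Delta_0>0$ such that
$P_\Delta F(\theta)\prec F(\theta)$ for every $\theta$ and every
$0<\Delta\le\Delta_0$. In particular, each ordered eigenvalue of
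$P_\Delta F(\theta)$ is strictly smaller than that of $F(\theta)$.
\end{proposition}

\begin{proof}
Use the classes $\Sym^m$ with $y=\theta$. The map
$q=\omega_{d+1}\omega=(\theta,1)/s^2$ is the restriction of an inversion to a
hyperplane. So $q\in\Sym^{-1}$ and $Dq^\top Dq=s^{-4}I$. At zero logits,
$W^\top(\diag p-pp^\top)W=I/V$. Hence
\[
F=a^2Dq^\top W^\top(\diag p-pp^\top)W\,Dq=\frac{a^2}{V}\bigl(s^{-4}I+aE\bigr),
\]
with $E\in\Sym^{-4}$ uniformly in $0<a\le1$. By \eqref{eq:power},
$\Lap s^{-4}\le-4s^{-6}$ when $d\ge7$. Thus
$\Lap F\preceq-(a^2/V)s^{-6}I$ for small $a$. The fourth derivatives of $F$
are $O(a^2s^{-8})$, so \eqref{eq:taylor} gives the first claim. The second
follows from Weyl's inequality.
\end{proof}

\section{Limitations}
\label{sec:limitations}

First, the results concern averages under the independent uniform noise of
\cite{ak}. They say nothing about a particular deterministic rounding, and we
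report no experiments.

Second, the statements range over all weights. Theorem~\ref{thm:inflation} is
compatible with inflation at most trained checkpoints, and its constants are
not intended for numerical use. It neither explains nor contradicts the
threshold discrepancy measured in \cite{ak}.

Third, deflating models are special. By (P2), their eigenvalue cannot decay
exponentially along a ray, as it does when an output bias is among the
quantized weights. The smallest models in Theorem~\ref{thm:matrix} are given
by explicit integrals, and we have not determined the smallest sizes for
networks in the sense of Section~\ref{sec:prelim}.

Fourth, two neighbouring questions remain open. We do not know the smallest
sizes for the condition $\lmax(P_\Delta F)\le\lmax(F)+o(\Delta^2)$, which
follows from either form of deflation. Nor do we know whether
Proposition~\ref{prop:liouville} holds in every dimension with ``subharmonic''
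in place of ``superharmonic''. That would show that the three tokens in
Remark~\ref{rem:circle} cannot be reduced to two.

\section{Conclusion}
\label{sec:conclusion}

In a nonconstant model of finite length, quantization noise can move the
Fisher information in one direction at every weight only by lowering it. For
the dominant eigenvalue, this is possible exactly from four parameters and
three tokens onward (Theorem~\ref{thm:eigen}). For the whole matrix, it is
possible exactly from five parameters and seven tokens onward, with the ranks
listed in Theorem~\ref{thm:matrix}. Any proof that quantization inflates the
dominant eigenvalue of a given network must therefore use a property of its
weights, and cannot rest on the architecture and the noise model alone.

\end{document}
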